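\documentclass[5p,preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\yr}{y_{\mathrm{ref}}}

\begin{document}

\begin{frontmatter}

\title{A short proof of safety for a model-free control barrier function for higher-order systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lanza, K\"ohler, Dennst\"adt, Berger and Worthmann recently used funnel control to construct a control barrier function (CBF), together with a model-free set of inputs, for nonlinear systems of any relative degree. Their setting is an input-output normal form with positive definite input gain and bounded-input bounded-state internal dynamics, a reference with bounded derivatives, and bounded Lipschitz funnels whose width stays away from zero. They proved that these inputs satisfy a CBF condition on compact sets. They also proved that a closed loop starting in the controller's domain has a global solution, a bounded input and a uniform safety margin. We derive both theorems, under the same assumptions, from one affine inequality for the barrier. The inequality is elementary because the recursion that defines the barrier removes all singular denominators from the derivatives of its inner levels. No recursive system of constants and no crossing-time argument is needed. The proof also yields the CBF condition uniformly in time and up to the boundary of the domain, on every bounded set of states.
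\end{abstract}

\end{frontmatter}

\section{Introduction}
Control barrier functions (CBFs) reduce the safety of a control system to a pointwise inequality for the derivative of a scalar function. Checking this inequality normally requires a model. Lanza, K\"ohler, Dennst\"adt, Berger and Worthmann~\cite{LKDBW26} avoid this requirement for a class of systems of arbitrary relative degree. They give a barrier~$b$ and a set~$\cU$ of inputs, both computable from the output and its derivatives. Their main results state that inputs in~$\cU$ satisfy the CBF inequality on compact sets~\cite[Thm.~11]{LKDBW26}, and that they keep a closed loop with admissible initial value safe for all times~\cite[Thm.~12]{LKDBW26}. The second result is the harder one, and its proof needs a separate analysis of trajectories. The purpose of this paper is to obtain both from a single pointwise inequality.

\textbf{Related work}.
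CBFs go back to Wieland and Allg\"ower~\cite{WA07}; see~\cite{AXGT17} for the zeroing version used here. Funnel control~\cite{IRS02} and prescribed performance control~\cite{BR08} confine a tracking error without a model, using a feedback that becomes singular at the error bound. For relative degree one, these methods were connected to CBFs in~\cite{NWMND24,LKDBW25}.

The recursive error variables behind~$b$ are adapted from Berger, Ilchmann and Ryan~\cite{BIR21}. Bechlioulis and Rovithakis~\cite{BR14} use a related cascade. The established analysis of such controllers follows a trajectory upwards through the levels of the recursion. Each level passes on two facts: its variable keeps a distance from the singularity, and its derivative is bounded. In~\cite{LKDBW26}, this is done in Lemma~13, which adapts~\cite[Lem.~2.2]{LDW24}. We take over from these works the level-by-level order and the principle that the singular term dominates bounded perturbations. Our final scalar estimate is a variant of the tangent-line estimate in~\cite{LKDBW25,LKDBW26}.

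\textbf{Contribution}.
We give a short, self-contained proof of~\cite[Thms.~11 and~12]{LKDBW26} under the hypotheses of that paper, which are Assumptions~\ref{ass:bibs}--\ref{ass:ref} below. The main observation is that the recursion can be solved for its singular term. That term is a vector of norm less than one minus a scaled derivative of the tracking error, and its Jacobian is a polynomial in the term and its argument. Bounds on the state therefore give the required derivative bounds by algebra alone. At every level~$k$, including the one containing the input, this leads to an inequality $\dot b_k\ge a-c\,b_k$ with $a,c>0$, valid where the relevant states are bounded (Lemma~\ref{lem:key}). Dropping~$a$ gives the CBF condition (Theorem~\ref{thm:cbf}). Integrating gives the closed-loop result (Theorem~\ref{thm:safe}). Only the basic existence theory for differential equations is quoted.

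\textbf{Nomenclature.}
We write $[N]=\{1,\ldots,N\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The space $W^{k,\infty}$ consists of the functions whose weak derivatives of orders $0,\ldots,k$ lie in~$L^\infty$; we use continuous representatives. By $\mathcal K_\infty^e$ we mean the increasing homeomorphisms of~$\R$ that fix~$0$.

\section{System class and control objective}
This section fixes the setting, which is that of~\cite{LKDBW26}. The system is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot\xi_i&=\xi_{i+1},\qquad i\in[r-1],\\
\dot\xi_r&=f(\xi,\eta)+g(\xi,\eta)u,\\
\dot\eta&=Q(\xi,\eta),
\end{aligned}
\end{equation}
with measured state $\xi=(\xi_1,\ldots,\xi_r)\in\R^{rm}$, internal state $\eta\in\R^q$, input $u\in\R^m$ and output $y=\xi_1\in\R^m$. The maps $f,g,Q$ are locally Lipschitz and unknown to the controller.

\begin{assumption}\label{ass:bibs}
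For each $c_0>0$ there is $\bar q>0$ with the following property. If $\xi\in L^\infty(\R_{\ge0};\R^{rm})$ and $\|\eta^0\|+\|\xi\|_\infty\le c_0$, then the unique solution of $\dot\eta=Q(\xi,\eta)$, $\eta(0)=\eta^0$, is global and satisfies $\|\eta\|_\infty\le\bar q$.
\end{assumption}

\begin{assumption}\label{ass:g}
At every point $(\xi,\eta)$, we have $\langle z,g(\xi,\eta)z\rangle>0$ for all $z\in\R^m\setminus\{0\}$.
\end{assumption}

Solutions are locally absolutely continuous and satisfy the equation almost everywhere. A solution is maximal if it cannot be continued to the right, and global if it is defined on~$\R_{\ge0}$. By Zorn's lemma, every solution extends to a maximal one. We use Carath\'eodory's theorem~\cite[Ch.~I, Thm.~5.1]{Hale80} in the following form. If, near $(t_0,x_0)$ and for $t\ge t_0$, a map $H(t,x)$ is bounded, measurable in~$t$ and continuous in~$x$, then $\dot x=H(t,x)$, $x(t_0)=x_0$, has a solution on some interval $[t_0,t_0+\delta)$ with $\delta>0$.

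\subsection{Control objective}
A reference~$\yr$ and performance functions $\psi_1,\ldots,\psi_r$ are given. The task is to keep $(t,\xi(t))$ in the safe set
\[
\cC:=\{(t,\xi)\in\R_{\ge0}\times\R^{rm}\mid \|\xi_1-\yr(t)\|\le\psi_1(t)\}.
\]

\begin{assumption}\label{ass:ref}
We have $\yr\in W^{r,\infty}(\R_{\ge0};\R^m)$. For each $k\in[r]$, we have $\psi_k\in W^{1,\infty}(\R_{\ge0};\R)$ and $\inf_{t\ge0}\psi_k(t)>0$.
\end{assumption}

\subsection{Derivatives along the system}
For a function $h(t,\xi)$, we set
\begin{equation}\label{eq:dot}
\dot h:=\partial_th+\sum_{i=1}^{r-1}(\partial_{\xi_i}h)\,\xi_{i+1}+(\partial_{\xi_r}h)(f+gu).
\end{equation}
This is a function of $(t,\xi,\eta,u)$, denoted by $\partial_th+L_Fh+(L_Gh)u$ in~\cite{LKDBW26}. Every~$h$ used below depends smoothly on~$\xi$ and on the Lipschitz signals $\psi_1,\ldots,\psi_r$ and $\yr,\ldots,\yr^{(r-1)}$. Along a solution in its domain, $h$ is therefore locally absolutely continuous with derivative~\eqref{eq:dot} almost everywhere.

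\begin{rem}
The vector $(\dot\psi_1,\ldots,\dot\psi_r,\yr^{(r)})$ may be undefined on a null set of times. There we take any accumulation point of the corresponding difference quotients, and we compute~$\partial_th$ by the chain rule. The vector is then bounded on all of~$\R_{\ge0}$, and $\partial_th$ has its classical value wherever that exists.~\hfill$\diamond$
\end{rem}

\section{Safety of higher-order systems using one barrier inequality}
We recall the construction of~\cite{LKDBW26}, record the identities on which the argument rests, and then prove the two theorems.

\subsection{The CBF candidate and its recursion}
For $k\in[r]$, let $e_k:=\xi_k-\yr^{(k-1)}(t)$. Starting from $\kappa_0:=0$, define functions of $(t,\xi)$ by
\begin{equation}\label{eq:rec}
\beta_k:=\frac{e_k}{\psi_k}+\kappa_{k-1},\quad
b_k:=\frac{1-\|\beta_k\|^2}{2},\quad
\kappa_k:=\frac{\beta_k}{2b_k}.
\end{equation}
The control domain~$\cD$ consists of the points at which, successively, $\|\beta_1\|<1,\ldots,\|\beta_r\|<1$. It is relatively open in $\R_{\ge0}\times\R^{rm}$, and $\cD\subseteq\cC$ because $\beta_1=e_1/\psi_1$.

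The barrier of~\cite{LKDBW26} is $b:=b_r$. For $\alpha\in\mathcal K_\infty^e$, the inputs that satisfy the CBF condition form the set
\[
K_{\rm CBF}(t,\xi,\eta,\alpha):=\{u\in\R^m\mid \dot b\ge-\alpha(b)\}.
\]
Fix $0<\underline\lambda\le\bar\lambda$. The model-free inputs at $(t,\xi)\in\cD$ are the vectors $\lambda\nabla_{\xi_r}b/b$ with $\lambda\in[\underline\lambda,\bar\lambda]$. Since $\kappa_{r-1}$ does not depend on~$\xi_r$, we have $\nabla_{\xi_r}b=-\beta_r/\psi_r$, so these inputs form the set
\begin{equation}\label{eq:U}
\cU(t,\xi)=\{-2\lambda\kappa_r/\psi_r\mid\lambda\in[\underline\lambda,\bar\lambda]\}.
\end{equation}

Three identities hold on~$\cD$ for $j\in[r]$. The first is~\eqref{eq:rec} solved for its singular term:
\begin{equation}\label{eq:solve}
\kappa_{j-1}=\beta_j-e_j/\psi_j.
\end{equation}
The other two follow by differentiating~\eqref{eq:rec} and using $1/(1-\|\beta_j\|^2)=1+\langle\beta_j,\kappa_j\rangle$:
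\begin{align}
\dot\beta_j&=\dot e_j/\psi_j-\dot\psi_je_j/\psi_j^2+\dot\kappa_{j-1},\label{eq:dbeta}\\
\dot\kappa_j&=\big(1+\langle\beta_j,\kappa_j\rangle\big)\dot\beta_j+2\langle\kappa_j,\dot\beta_j\rangle\kappa_j.\label{eq:dkappa}
\end{align}
The only denominators in \eqref{eq:solve}--\eqref{eq:dkappa} are powers of~$\psi_j$.

\subsection{Feasible controls and forward invariance}
The following lemma treats all levels at once. For $k<r$, it assumes no bound on $\xi_{k+1},\ldots,\xi_r$.

\begin{lem}\label{lem:key}
Suppose that Assumptions~\ref{ass:g} and~\ref{ass:ref} hold. For each $k\in[r]$ and $R>0$ there are $a,c>0$ such that
\begin{equation}\label{eq:key}
\dot b_k\ge a-c\,b_k
\end{equation}
at all points $(t,\xi,\eta,u)$ with $(t,\xi)\in\cD$, $u\in\cU(t,\xi)$, $\|\xi_1\|,\ldots,\|\xi_k\|\le R$ and, if $k=r$, $\|\eta\|\le R$.
\end{lem}

\begin{proof}
Here ``bounded'' means uniformly bounded over these points. All~$\beta_j$ have norm less than one, and $e_1,\ldots,e_k$ are bounded. Hence, for $j<k$, both $\dot e_j=e_{j+1}$ and, by~\eqref{eq:solve}, $\kappa_j$ are bounded. Starting from $\dot\kappa_0=0$, equations \eqref{eq:dbeta} and~\eqref{eq:dkappa} for $j=1,\ldots,k-1$ thus express $\dot\kappa_{k-1}$ as a polynomial in bounded quantities. By~\eqref{eq:dbeta}, $\dot\beta_k-\dot e_k/\psi_k$ is bounded.

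Next, \eqref{eq:sys}, \eqref{eq:U} and~\eqref{eq:solve} give
\begin{equation}\label{eq:de}
\dot e_k=
\begin{cases}
\psi_{k+1}\beta_{k+1}-\psi_{k+1}\kappa_k,&k<r,\\[2pt]
f-\yr^{(r)}-(2\lambda/\psi_r)\,g\,\kappa_r,&k=r.
\end{cases}
\end{equation}
If $k=r$, then $(\xi,\eta)$ lies in a compact set, on which $f$ is bounded and $g$ is uniformly positive definite. In both cases we obtain
\[
\dot\beta_k=d-M\kappa_k,\qquad\|d\|\le\rho,\qquad\langle z,Mz\rangle\ge\gamma\|z\|^2
\]
for all $z\in\R^m$, with constants $\rho,\gamma>0$. Here $M=(\psi_{k+1}/\psi_k)I$ if $k<r$, and $M=2\lambda g/\psi_r^2$ if $k=r$. Therefore
\begin{align*}
\dot b_k=-\langle\beta_k,\dot\beta_k\rangle
&\ge\frac{\gamma\|\beta_k\|^2}{2b_k}-\rho\|\beta_k\|\\
&\ge\frac{\gamma\|\beta_k\|^2}{4b_k}-\frac{\rho^2}{\gamma}b_k\\
&\ge\frac\gamma2(1-2b_k)-\frac{\rho^2}{\gamma}b_k.
\end{align*}
The second line uses $\rho s\le\gamma s^2/(4b_k)+\rho^2b_k/\gamma$ with $s=\|\beta_k\|$. The third uses $0<b_k\le\frac12$ and $\|\beta_k\|^2=1-2b_k$. This is~\eqref{eq:key} with $a=\gamma/2$ and $c=\gamma+\rho^2/\gamma$.
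\end{proof}

The CBF condition follows by dropping~$a$. The last sentence of the next theorem is the assertion of~\cite[Thm.~11]{LKDBW26}.

\begin{thm}\label{thm:cbf}
Suppose that Assumptions~\ref{ass:g} and~\ref{ass:ref} hold. For each $R>0$ there is a linear $\alpha\in\mathcal K_\infty^e$ such that
\[
\cU(t,\xi)\subseteq K_{\rm CBF}(t,\xi,\eta,\alpha)
\]
whenever $(t,\xi)\in\cD$, $\|\xi\|\le R$ and $\|\eta\|\le R$. In particular, given a compact $\bar\cD\subseteq\cD$ and $\bar q>0$, one linear~$\alpha$ serves all $(t,\xi)\in\bar\cD$ and all~$\eta$ with $\|\eta\|\le\bar q$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:key} with $k=r$ and put $\alpha(s)=cs$. For the last claim, choose $R\ge\bar q$ with $\|\xi\|\le R$ on~$\bar\cD$.
\end{proof}

Keeping~$a$ and integrating gives the closed-loop result~\cite[Thm.~12]{LKDBW26}.

\begin{thm}\label{thm:safe}
Suppose that Assumptions~\ref{ass:bibs}--\ref{ass:ref} hold. Let $\mu:\R_{\ge0}\times\R^{rm}\to\R^m$ be a feedback which, on~$\cD$, is measurable in~$t$, is continuous in~$\xi$ and satisfies $\mu(t,\xi)\in\cU(t,\xi)$. Let $(0,\xi^0)\in\cD$ and $\eta^0\in\R^q$. Then~\eqref{eq:sys} with $u(t)=\mu(t,\xi(t))$ has a maximal solution starting at $(\xi^0,\eta^0)$. Every such solution is global, satisfies $(t,\xi(t))\in\cD$ for all $t\ge0$, and has the following properties:
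\begin{itemize}
\item[(i)] $u\in L^\infty(\R_{\ge0};\R^m)$;
\item[(ii)] for some $\varepsilon\in(0,1)$, the bound $b(t,\xi(t))\ge\frac12(1-\varepsilon^2)$ holds on~$\R_{\ge0}$.
\end{itemize}
In particular, $\|y(t)-\yr(t)\|<\psi_1(t)$ for all $t\ge0$.
\end{thm}

\begin{proof}
By~\eqref{eq:U}, $\mu$ is locally bounded on~$\cD$. Carath\'eodory's theorem thus provides a solution from every point of $\cD\times\R^q$. Take any maximal solution starting at $(\xi^0,\eta^0)$. Let $[0,\omega)$ be the largest interval on which it is defined and $(t,\xi(t))\in\cD$. All functions are now evaluated along this solution on $[0,\omega)$.

\emph{Step 1}: We bound $\xi_1,\ldots,\xi_r$ and~$u$ in turn. First, $\xi_1$ is bounded because $\|e_1\|<\psi_1$. Suppose that $\xi_1,\ldots,\xi_k$ are bounded for some $k\in[r]$. If $k=r$, then $\eta$ is bounded too, by Assumption~\ref{ass:bibs} applied to $\xi|_{[0,\omega)}$ extended by zero. By Lemma~\ref{lem:key}, $\exp(ct)\,(b_k(t)-a/c)$ is nondecreasing, so
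\begin{equation}\label{eq:margin}
\begin{aligned}
b_k(t)&\ge a/c+\exp(-ct)\big(b_k(0)-a/c\big)\\
&\ge\min\{b_k(0),a/c\}>0.
\end{aligned}
\end{equation}
Hence $\kappa_k=\beta_k/(2b_k)$ is bounded. If $k<r$, this bounds $e_{k+1}=\psi_{k+1}(\beta_{k+1}-\kappa_k)$, and thus~$\xi_{k+1}$. If $k=r$, it bounds~$u$ by~\eqref{eq:U}. By induction, $\xi$, $\eta$ and~$u$ are bounded, and each~$b_k$ has a positive lower bound.

\emph{Step 2}: Suppose that $\omega<\infty$. By Step~1 and~\eqref{eq:sys}, $(\xi,\eta)$ has a bounded derivative, so $(t,\xi(t),\eta(t))$ converges as $t\uparrow\omega$. Passing to the limit in~\eqref{eq:margin} for $k=1,\ldots,r$ in turn shows that the limit lies in $\cD\times\R^q$. By local existence and maximality, the solution is defined beyond~$\omega$. Since $\cD$ is relatively open, $(t,\xi(t))$ also stays in~$\cD$ beyond~$\omega$, contrary to the choice of~$\omega$.

Thus $\omega=\infty$. Step~1 now gives~(i), and~\eqref{eq:margin} with $k=r$ gives~(ii) for~$\varepsilon$ close enough to~$1$.
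\end{proof}

\begin{rem}
The inputs~\eqref{eq:U} become unbounded as $\|\beta_r\|\to1$. The continuity hypothesis on~$\mu$ in~\cite[Thm.~12]{LKDBW26} must therefore be read as continuity on~$\cD$, and Theorem~\ref{thm:safe} states it that way. The values of~$\mu$ outside~$\cD$ are arbitrary.~\hfill$\diamond$
\end{rem}

\subsection{Discussion -- where the proof becomes simpler}
The argument still passes through the~$r$ levels and uses the chain rule at each of them. It differs from the earlier analysis in three respects.

First, the induction along the trajectory passes on only the boundedness of a state component. In~\cite{LKDBW26}, derivatives of the singular terms are estimated through margins $\|\beta_j\|\le\delta_j<1$. This is done once for partial derivatives on compact sets (Lemma~10 there). It is done again along trajectories (Lemma~13 there), where margins and derivative bounds are built together from four interlocking sequences of constants. In that proof, relation~\eqref{eq:solve} serves to bound the state by the~$\kappa_j$. We also use it in the opposite direction. Together with~\eqref{eq:dkappa}, this reduces all derivative estimates to the first paragraph of the proof of Lemma~\ref{lem:key}.

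Second, the last level needs no argument of its own. By~\eqref{eq:de}, the input acts on~$\beta_r$ as $e_{k+1}$ acts on~$\beta_k$.

Third, the estimate in~\cite[Thm.~11]{LKDBW26} uses a tangent line through the origin and gives $\dot b\ge-cb$. This allows~$b$ to decay to zero, so the uniform margins are obtained there by two further arguments by contradiction at a crossing time, one for the inner levels and one for the last. The constant $a>0$ in~\eqref{eq:key} replaces both by the integration~\eqref{eq:margin}.

\section{Example}
We illustrate the identities with the double integrator $\dot\xi_1=\xi_2$, $\dot\xi_2=u$, where $m=1$, $\yr\equiv0$ and $\psi_1=\psi_2\equiv1$. Here $\beta_2=\xi_2+\xi_1/(1-\xi_1^2)$, and direct differentiation gives
\[
\dot\beta_2=u+\frac{1+\xi_1^2}{(1-\xi_1^2)^2}\,\xi_2 .
\]
This form seems to call for a separate bound keeping $|\xi_1|$ away from~$1$. Identities \eqref{eq:solve} and~\eqref{eq:dkappa} rewrite it as
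\[
\dot\beta_2=u+\big(1+\xi_1(\beta_2-\xi_2)+2(\beta_2-\xi_2)^2\big)\xi_2 .
\]
Since $|\xi_1|<1$ and $|\beta_2|<1$ on~$\cD$, a bound on~$\xi_2$ suffices to bound $\dot\beta_2-u$.

The example also shows that the bound on~$\xi$ in Theorem~\ref{thm:cbf} cannot be omitted. On the curve $\beta_2=-\frac12$ in~$\cD$, we have $b=\frac38$, and the inputs in~$\cU$ are $u=\frac43\lambda$. As $\xi_1\uparrow1$ along this curve, $\xi_2\to-\infty$, and so $\dot b=\frac12\dot\beta_2\to-\infty$. Hence no single $\alpha\in\mathcal K_\infty^e$ works on all of~$\cD$.

\section{Conclusion}
Under Assumptions~\ref{ass:bibs}--\ref{ass:ref}, both main theorems of~\cite{LKDBW26} follow from the inequality $\dot b_k\ge a-c\,b_k$. At the last level it contains the CBF condition on bounded sets of states. Along a solution starting in~$\cD$, it bounds each output derivative in turn and finally the input, which gives global existence and a uniform safety margin.

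\end{document}
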